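# The Curves on Which the Midpoint Newton Method Is Exact: Analytic Rigidity and a Sharp Gevrey Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equations the midpoint (deformed) Newton method solves in one step from every point near a simple zero. In one variable, the only analytic ones are affine. Smooth ones with nonzero second derivative at the zero do exist, and they occur in the Gevrey class of order $\rho$ exactly when $\rho\ge2$. For an analytic function, convergence of order $p$ forces Smale's invariant $\gamma$ at the zero to be at least $(1+o(1))(p/e)|f''/2f'|$, and this bound is sharp. It extends to Banach spaces whenever the normalized second derivative has an eigenvector with nonzero eigenvalue. We also find all analytic systems in two variables, and all analytic gradients in $\mathbb R^d$ at a nondegenerate minimum, on which the method is exact. Three examples are given.

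## 1. Introduction

Let $F$ map an open subset of a real or complex Banach space $X$ into a Banach space $Y$. We consider a simple solution $x^*$ of

$$F(x)=0,\tag{1}$$

that is, one at which $F'(x^*)$ has a bounded inverse. The midpoint Newton method, also called the deformed Newton method, is

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\Big(\frac{x_n+y_n}{2}\Big)^{-1}F(x_n).\tag{2}$$

It goes back to Traub [1]. It was rederived from the midpoint quadrature rule in [2, 3] and studied for systems in [4]. Semilocal convergence theorems in Banach spaces appear in [5–7], and Lin et al. [8] proved one that covers both Kantorovich-type and Smale-type conditions. For a scalar function $f$, with $c_k=f^{(k)}(x^*)/(k!f'(x^*))$, the error satisfies [3]

$$x_{n+1}-x^*=\big(c_2^2-\tfrac14c_3\big)(x_n-x^*)^3+O\big((x_n-x^*)^4\big).\tag{3}$$

Each classical method comes with a family of curves on which it finds the zero in one step. These are lines for Newton's method, hyperbolas for Halley's, and parabolas with horizontal axis for Chebyshev's (see [9, 10]). For (2) the family is not evident. The midpoint rule integrates the derivative of a quadratic exactly, but (3) shows that a nonaffine quadratic is not solved in one step.

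Write (2) as $x_{n+1}=M_F(x_n)$. We call $F$ *exact* if $M_F(x)=x^*$ for all $x$ near $x^*$. We say that $F$ has *order at least $p$* if $M_F(x)-x^*=O(\|x-x^*\|^p)$. Our question is: **which operators are exact, and how large can the order be?**

The answer depends on regularity.

- An exact analytic function of one variable is affine. Every finite order occurs, but order $p$ forces Smale's invariant [11] to satisfy $\gamma\ge(1+o(1))(p/e)|c_2|$, and this is sharp (Theorem 5).
- Exact $C^\infty$ functions with $c_2\ne0$ exist. They can be analytic away from the zero and of Gevrey order $2$, but of no smaller Gevrey order (Theorem 6).
- For analytic systems, exactness is impossible when the second derivative is generic, and we classify it in several cases (Corollary 7).
- Moving the quadrature node away from the midpoint usually restores an analytic curve (Proposition 8).

Gerlach [12] described the functions on which Newton's method has a given order. For (2), the closest result we know is the condition $c_3=4c_2^2$ for order four, which is contained in (3). We have not found the exactness problem in the literature. The proof of Theorem 6 adapts a standard scheme for irregular singular differential equations, namely a truncated Laplace transform followed by an exponentially small correction [13, 14]. Here the equation also has a deviating argument that depends on the unknown function and its derivative.

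## 2. Main Results

Method (2) commutes with affine changes of variable. It is unchanged when $F$ is multiplied on the left by an invertible operator. We therefore normalize $x^*=0$, $Y=X$ and $F'(0)=I$. The Taylor series of $F$ is then

$$x+\sum_{n\ge2}F_n(x),\qquad F_n(x)=\frac{F^{(n)}(0)x^n}{n!},\qquad F_2(x)=B(x,x),$$

where $B=\frac12F''(0)$ is symmetric and bilinear. Smale's invariant is $\gamma=\sup_{n\ge2}\|F^{(n)}(0)/n!\|^{1/(n-1)}$. Put

$$m_F(x)=x-\tfrac12F'(x)^{-1}F(x),\qquad \Delta_F(x)=F'(m_F(x))\,x-F(x).\tag{4}$$

Then $M_F=F'(m_F)^{-1}\Delta_F$, so $F$ is exact if and only if $\Delta_F=0$ near $0$. The definitions (4) also make sense for formal series. We begin with four lemmas.

**Lemma 1.** *For each $B$ there is exactly one formal series $\hat F=x+B(x,x)+\sum_{n\ge3}\hat F_n(x)$ with $\Delta_{\hat F}=0$. Each $\hat F_n(x)$ is a linear combination of the products of $n$ copies of $x$ formed with $B$, with coefficients independent of $X$ and $B$.*

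*For $p\ge3$, a $C^\infty$ operator $F$ with $F_2(x)=B(x,x)$ has order at least $p$ if and only if $F_n=\hat F_n$ for all $n<p$. In that case*

$$M_F(x)=(1-p2^{1-p})\big(\hat F_p(x)-F_p(x)\big)+O(\|x\|^{p+1}).\tag{5}$$

*Proof.* We have $m_F(x)=x/2+O(\|x\|^2)$ and $F_n'(x/2)x=n2^{1-n}F_n(x)$. The term $F_n$ first enters $m_F$ in degree $n$, so through $m_F$ it affects $\Delta_F$ only in degrees above $n$. Hence the part of $\Delta_F$ of degree $n$ is

$$(n2^{1-n}-1)F_n+\text{(an expression in }F_2,\dots,F_{n-1}).$$

This vanishes identically for $n=2$, and the coefficient of $F_n$ is nonzero for $n\ge3$. Thus $\hat F_3,\hat F_4,\dots$ are determined recursively, and the statements about the order follow.

The recursion uses only sums, directional derivatives, substitutions and the Neumann series of $F'(x)^{-1}$. These operations turn combinations of products into combinations of products, by rules independent of $X$ and $B$. □

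In particular, an analytic $F$ is exact if and only if its Taylor series is $\hat F$.

For $X=\mathbb R$ and $B(x,x)=x^2$, write $\hat F=\sum_{n\ge1}A_nx^n$, and put

$$P_N(x)=\sum_{n=1}^NA_nx^n,\qquad \Gamma_p=\max_{2\le n<p}|A_n|^{1/(n-1)}.$$

If $B(v,v)=\lambda v$, every product of $n$ copies of $v$ equals $\lambda^{n-1}v$. Lemma 1 then gives

$$\hat F_n(v)=A_n\lambda^{n-1}v.\tag{6}$$

The recursion for $\hat F$ contains terms of both signs. The key observation is that the recursion for its inverse does not. For polynomial maps of $\mathbb R^d$, we write $P\succeq Q$ if all coefficients of $P-Q$ are nonnegative.

**Lemma 2.** *Let $X=\mathbb R^d$, suppose that $B$ has nonnegative coefficients, and put $L_x=B(x,\cdot)$. Then*

$$\hat F_n(x)\succeq2\,(n-3)!\,L_x^{\,n-1}x\qquad(n\ge3).\tag{7}$$

*In particular, $A_n\ge2\,(n-3)!$ for $n\ge3$.*

*Proof.* Let $G(s)=s-H(s)$ be the formal inverse of $\hat F$, where $H=\sum_{n\ge2}H_n$ and $H_2(s)=B(s,s)$. Put $x=G(s)$ and $\sigma=\hat F(m_{\hat F}(x))$.

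The definition of $m_{\hat F}$ reads $G(\sigma)=G(s)-\frac12G'(s)s$. The equation $\Delta_{\hat F}=0$ reads $G(s)=G'(\sigma)s$. Therefore

$$\sigma=\frac s2+H(\sigma)+\sum_{n\ge3}\Big(\frac n2-1\Big)H_n(s),\qquad H(s)=H'(\sigma)s.\tag{8}$$

Let $\sigma_n$ be the part of $\sigma$ of degree $n$. For $n\ge2$, comparison of degrees in (8) gives

$$\sigma_n=\Big(\frac n2-1+2^{-n}\Big)H_n+\cdots,\qquad \big(1-(n+1)2^{-n}\big)H_{n+1}=2B(s,\sigma_n)+\cdots.$$

The omitted terms are built, with nonnegative coefficients, from terms determined earlier. Since $0<1-(n+1)2^{-n}<1$, induction shows that all $\sigma_n$ and $H_n$ have nonnegative coefficients, and that

$$H_{n+1}\succeq(n-2)B(s,H_n).$$

For $n=2$ the omitted terms vanish, so $\sigma_2=\frac14H_2$ and $H_3=2L_s^2s$. Hence $H_n(s)\succeq2(n-3)!L_s^{n-1}s$. Finally, $\hat F=x+H(\hat F)$ gives $\hat F_n\succeq H_n$. □

**Lemma 3.** *We have $\lim_{n\to\infty}(A_n/n!)^{1/n}=1$. Consequently $\Gamma_p\sim p/e$.*

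*Proof.* By Lemma 2 only an upper bound is needed. In the scalar case write

$$H=\sum_{k\ge0}j_ks^{k+2},\qquad \sigma=\tfrac s2(1+\nu),\qquad \omega_k=(k+2)2^{-k-1}.$$

Here $j_0=1$, $\nu(0)=0$, and all coefficients are nonnegative. Equations (8) become

$$\begin{aligned}\nu&=\sum_{k\ge0}j_ks^{k+1}\big[k+2^{-k-1}(1+\nu)^{k+2}\big],\\ \sum_{k\ge1}(1-\omega_k)j_ks^k&=\nu+\sum_{k\ge1}\omega_kj_ks^k\big[(1+\nu)^{k+1}-1\big].\end{aligned}\tag{9}$$

Fix $r\in(0,1)$ and put $\theta=(1-r)/24$. Define weights

$$w_0=1,\qquad w_k=\frac{r^k}{(b+1)\cdots(b+k)},$$

where the integer $b\ge2$ is so large that $w_1\le(1-r)\theta/4$. Since $w_{k+l}\le w_kw_l$, the quantity $|u|_N=\sum_{k\le N}u_kw_k$ is submultiplicative on series with nonnegative coefficients. For $k\ge1$ we have $1-\omega_k\ge k/(k+3)\ge\frac14$, and hence

$$kw_{k+1}\le r(1-\omega_k)w_k.$$

Let $\alpha_N=\sum_{k=1}^N(1-\omega_k)j_kw_k$ and $\beta_N=|\nu|_N$. We prove by induction that $\alpha_N,\beta_N\le\theta$. This is clear for $N=0$. If it holds for $N-1$, then $\sum_{k=1}^{N-1}j_kw_k\le4\theta\le1$.

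Up to degree $N$, the sums on the right of (9) involve only the $j_k$ with $k<N$ and the coefficients of $\nu$ of degree below $N$. Moreover,

$$2^{-k-1}(1+\theta)^{k+2}\le1,\qquad \omega_k\big[(1+\theta)^{k+1}-1\big]\le\tfrac12(k+1)(k+2)\big(\tfrac58\big)^k\theta\le3\theta.$$

It follows that

$$\beta_N\le r\theta+2w_1\le\theta,\qquad \alpha_N\le r\theta+2w_1+12\theta^2\le\theta.$$

This closes the induction and shows that $\sum_{k\ge0}j_kw_k\le2$.

Now write $\hat F=x(1+\phi)$. The relation $\hat F=x+H(\hat F)$ becomes

$$\phi=\sum_{k\ge0}j_kx^{k+1}(1+\phi)^{k+2}.$$

Define $|\cdot|'_N$ with the weights $r^kw_k$. If $|\phi|'_{N-1}\le1-r$, then $r(2-r)\le1$ gives

$$|\phi|'_N\le w_1\sum_{k\ge0}j_kw_kr^k(2-r)^{k+2}\le8w_1\le1-r.$$

Hence this bound holds for all $N$, and $A_{k+1}\le r^{-2k}(b+1)\cdots(b+k)$. Thus $\limsup(A_n/n!)^{1/n}\le r^{-2}$, and we let $r\to1$. The statement about $\Gamma_p$ follows from Stirling's formula. □

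Next we turn the divergent series into an approximate solution on each side of the zero. From now on $\kappa=1/30$, and $C$ denotes constants independent of $x$, $N$ and $n$.

**Lemma 4.** *Let $\varepsilon=\pm1$. There is a function $f_0$, holomorphic for $x\ne0$ and real on the real axis, such that*

$$|f_0(x)-P_N(x)|\le C\,7^NN!\,|x|^{N+1}\qquad\big(N\ge0,\ |\arg(\varepsilon x)|\le2\pi/5\big)\tag{10}$$

*and, for small $x$,*

$$|\Delta_{f_0}(x)|\le C|x|e^{-\kappa/|x|}\qquad\big(|\arg(\varepsilon x)|\le\pi/4\big).\tag{11}$$

*Proof.* Let $\psi(\zeta)=\sum_{n\ge1}A_n\zeta^{n-1}/(n-1)!$, and let $\psi_N$ be the sum of its first $N$ terms. By Lemma 3, the coefficient of $\zeta^k$ is at most $C(3/2)^k$. Define

$$f_0(x)=\int_0^{\varepsilon/2}e^{-\zeta/x}\psi(\zeta)\,d\zeta.$$

We have $P_N(x)=\int_0^{\varepsilon\infty}e^{-\zeta/x}\psi_N(\zeta)\,d\zeta$. On the ray of integration,

$$\big|\psi(\zeta)\mathbf 1_{|\zeta|\le1/2}-\psi_N(\zeta)\big|\le C(2|\zeta|)^N.$$

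Since $\operatorname{Re}(\varepsilon/x)\ge0.3/|x|$, integration gives (10). Cauchy's estimate on discs of radius $|x|/5$ then gives

$$|f_0'(x)-P_N'(x)|\le C\,9^NN!\,|x|^N,\qquad f_0''(x)=2+O(x)\qquad\big(|\arg(\varepsilon x)|\le\pi/3\big).\tag{12}$$

Fix a small $x$ with $|\arg(\varepsilon x)|\le\pi/4$, and take $N=\lfloor\kappa/|x|\rfloor$. On the disc $|\xi|\le3|x|$ we have $|\xi|\le1/(10N)$. For $2\le n\le N$ we have $A_n\le C2^nn!\le2C2^nN^{n-2}$. Hence $|P_N''|\le C$ on this disc, and so $m_{P_N}(\xi)=\xi/2+O(\xi^2)$ and $|\Delta_{P_N}(\xi)|\le C|x|$ there.

By Lemma 1, $\Delta_{P_N}$ vanishes to order at least $N+1$ at $0$. The Schwarz lemma yields $|\Delta_{P_N}(x)|\le C|x|3^{-N}$.

For $|\xi|\le|x|$ and $|\arg(\varepsilon\xi)|\le\pi/3$, estimates (10) and (12) give

$$|f_0(\xi)-P_N(\xi)|\le C|x|3^{-N},\qquad |f_0'(\xi)-P_N'(\xi)|\le C3^{-N}.$$

These apply at $\xi=x$ and at $\xi=m_{f_0}(x)$. The first choice shows that $|m_{f_0}(x)-m_{P_N}(x)|\le C3^{-N}$. The second, together with $|P_N''|\le C$, shows that $|\Delta_{f_0}(x)-\Delta_{P_N}(x)|\le C|x|3^{-N}$. Since $3^{-N}\le Ce^{-\kappa/|x|}$, we obtain (11). □

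**Theorem 5.** *Let $F$ be analytic near its simple zero, normalized as above.*

*(i) Suppose that $B(v,v)=\lambda v$ with $\|v\|=1$ and $\lambda\ne0$. Then $F$ is not exact. If $F$ has order at least $p\ge3$, then*

$$\gamma\ge\Gamma_p|\lambda|,\qquad\text{where }\ \Gamma_p\sim p/e\ \text{ as }p\to\infty.\tag{13}$$

*(ii) For every $p\ge3$ and $\lambda\ne0$, the polynomial $P_{p-1}(\lambda x)/\lambda$ has order exactly $p$ and attains equality in (13).*

*(iii) An analytic function of one real or complex variable is exact if and only if it is affine.*

*Proof.* If the order is at least $p$, then Lemma 1 and (6) give $\|F_n(v)\|=A_n|\lambda|^{n-1}$ for $n<p$. This proves (13). An exact operator has order at least $p$ for all $p$, whereas $\gamma$ is finite and $\Gamma_p\to\infty$. This proves (i).

Part (ii) follows from (5) and (6), since $A_p>0$.

In one variable, (i) applies with $\lambda=c_2$ whenever $c_2\ne0$. If $c_2=0$, then $\hat F=x$, so an exact analytic function is affine. The converse is clear. □

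A smooth function belongs to the *Gevrey class of order $\rho\ge1$* at $0$ if $|f^{(n)}(x)|\le C^{n+1}(n!)^\rho$ for all $n$ on a neighborhood of $0$. Order $1$ means real analytic.

**Theorem 6.** *Let $c\ne0$ be real. An exact real function with $f(0)=0$, $f'(0)=1$ and $f''(0)=2c$ exists in the Gevrey class of order $\rho$ if and only if $\rho\ge2$.*

*For $\rho=2$ there is a continuum of distinct germs of such functions that are real analytic away from $0$. All of them have the divergent Taylor series $\sum A_nc^{n-1}x^n$.*

*Proof.* By Lemma 1, an exact $C^\infty$ function satisfies $f^{(n)}(0)=n!A_nc^{n-1}$. Lemma 2 then excludes $\rho<2$.

For existence we may take $c=1$, because $f(cx)/c$ is exact whenever $f$ is. We construct $f$ separately on the two sides $\varepsilon x>0$, starting from the function $f_0$ of Lemma 4.

*Step 1: the linear problem.* Put $z=\varepsilon/x$. For large $R$, let

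$$S=\{z:|\operatorname{Im}z|<\operatorname{Re}z-R\}.$$

Let $\mathcal E$ be the real Banach space of holomorphic functions on $S$ that are real on the real axis and have finite norm

$$\|g\|=\sup_Se^{\kappa\operatorname{Re}z}|g(z)|.$$

We identify functions of $x$ with functions of $z$, and use a dot for $d/dz$. If $\delta(x)=u(z)$, then $\delta-x^2\delta'=u+\varepsilon\dot u$. Define

$$Tg(z)=\int_R^ze^{\zeta-z}g(\zeta)\,d\zeta\quad(\varepsilon=1),\qquad Tg(z)=\int_0^\infty e^{-t}g(z+t)\,dt\quad(\varepsilon=-1).$$

The first integral is taken along a segment, on which $|d\zeta|\le\sqrt2\,d(\operatorname{Re}\zeta)$. In both cases $u=Tg$ satisfies

$$u+\varepsilon\dot u=g,\qquad\|u\|\le2\|g\|,\qquad\|\dot u\|\le3\|g\|.\tag{14}$$

*Step 2: the nonlinear remainder.* Let $\mathcal U$ be the convex set of $u\in\mathcal E$ with $\|u\|+\|\dot u\|\le7$. For $u\in\mathcal U$, put $f=f_0+\delta$ and $m=m_f(x)$. All estimates in this step are uniform in $u$ and in large $R$.

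On $S$ we have $|z|\le\sqrt2\operatorname{Re}z$, so $\delta$ and $\delta'$ are $O(x^2)$. Hence

$$f=x+O(x^2),\qquad f'=1+O(x),\qquad \varepsilon/m=2z+O(1).$$

The point $2z$ is at distance at least $R/\sqrt2$ from the boundary of $S$. For large $R$, the unit disc about $\varepsilon/m$ therefore lies in $S$. Cauchy's estimate and (12) now give $f''(m)=2+O(x)$.

Define

$$\Theta(u)=\delta-x^2\delta'+\Delta_{f_0+\delta}.$$

By (11), $\|\Theta(0)\|\le C/R$. The derivative of $\Theta$ in a direction $\tilde\delta(x)=\tilde u(z)$ is

$$x\tilde\delta'(m)+\left(\frac{f''(m)f(x)}{2xf'(x)^2}-1\right)x^2\tilde\delta'(x)-\frac{xf''(m)}{2f'(x)}\,\tilde\delta(x).\tag{15}$$

The coefficients of $x^2\tilde\delta'(x)$ and $\tilde\delta(x)$ in (15) are $O(x)$, and hence $O(1/R)$. Since $\varepsilon/m=2z+O(1)$, the first term satisfies

$$|x\tilde\delta'(m)|\le C|z|e^{-2\kappa\operatorname{Re}z}\|\dot{\tilde u}\|\le\frac CR\,e^{-\kappa\operatorname{Re}z}\|\dot{\tilde u}\|.$$

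Integrating along segments in $\mathcal U$, we obtain

$$\|\Theta(u_1)-\Theta(u_2)\|\le\frac CR\big(\|u_1-u_2\|+\|\dot u_1-\dot u_2\|\big).\tag{16}$$

*Step 3: the fixed point.* Choose $\beta\in[-1,1]$ if $\varepsilon=1$, and $\beta=0$ if $\varepsilon=-1$. For $\|g\|\le1$, the function $u=Tg+\beta e^{-z}$ lies in $\mathcal U$ and satisfies $u+\varepsilon\dot u=g$.

Fix $R$ large, independently of $\beta$. By (14) and (16), the map $g\mapsto\Theta(Tg+\beta e^{-z})$ is a contraction of the closed unit ball of $\mathcal E$ into itself. At its fixed point $g=g+\Delta_f$, so $\Delta_f=0$.

*Step 4: joining the two sides.* We have $e^{-t}\le(N+1)!/t^{N+1}$ for $t>0$. Together with (10), this gives

$$|f(\xi)-P_N(\xi)|\le C^{N+1}N!\,|\xi|^{N+1}\qquad(\varepsilon/\xi\in S).$$

For small real $x$ with $\varepsilon x>0$, the disc $|\xi-x|\le|x|/3$ lies in this region. Cauchy's estimate with $N=n-1$ gives $|f^{(n)}(x)|\le C^{n+1}(n!)^2$. With $N=n$ it gives $f^{(n)}(x)\to n!A_n$ as $x\to0$.

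The two halves therefore join to form a $C^\infty$ function of Gevrey order $2$. It is exact, because $m_f(x)$ lies between $0$ and $x$ for small $x$.

Finally, for $\varepsilon=1$ we have $u(z)\to\beta e^{-R}$ as $z\to R$. Different values of $\beta$ thus give different analytic functions on $(0,1/R)$, and hence different germs at $0$. □

In several variables there are nonaffine exact analytic operators, but they are exceptional.

**Corollary 7.** *Consider analytic operators $F$ on $\mathbb R^d$ or $\mathbb C^d$, normalized as above.*

*(i) If $B(v,v)\ne0$ for every nonzero $v\in\mathbb C^d$, which holds for generic $B$, then $F$ is not exact.*

*(ii) Suppose that $B$ has nonnegative coefficients, and let $\mathbf 1=(1,\dots,1)$. An exact analytic operator with this $B$ exists if and only if the matrix $L=B(\mathbf 1,\cdot)$ is nilpotent. That operator is then a polynomial.*

*(iii) The gradient of a real analytic function $\varphi$ is exact at a critical point with positive definite Hessian if and only if $\varphi$ is quadratic.*

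*(iv) If $d=2$, then $F$ is exact if and only if it is the identity or, in suitable linear coordinates, $F(x,y)=(x,\,y+x^2)$.*

*Proof.* A real analytic operator extends holomorphically, and the extension is exact if the operator is. We may therefore use complex eigenvectors in Theorem 5.

(i) The system $B(v,v)=v$ has no solutions at infinity. By Bézout's theorem it has $2^d$ solutions, counted with multiplicity. The origin is a simple solution, so there is a nonzero one, and Theorem 5 applies. The hypothesis says that the resultant of the components of $B(v,v)$ is nonzero, which is a generic condition.

(ii) If $L$ has spectral radius $\varrho>0$, then (7) gives

$$\|\hat F_n(\mathbf 1)\|_\infty\ge2(n-3)!\,\|L^{n-1}\|_\infty\ge2(n-3)!\,\varrho^{\,n-1}.$$

Thus $\hat F$ diverges. If the nonnegative matrix $L$ is nilpotent, a permutation of coordinates makes it strictly lower triangular. The $i$th component of $B$ then depends only on earlier coordinates, so every product of more than $2^{d-1}$ factors vanishes. By Lemma 1, $\hat F$ is a polynomial, and it is exact.

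(iii) Choose coordinates in which the Hessian is the identity. If $B\ne0$, the cubic form $\langle B(v,v),v\rangle$ has a positive maximum $\lambda$ on the unit sphere. At a maximizer $B(v,v)=\lambda v$, and Theorem 5 excludes exactness. If $B=0$, then $\hat F=x$.

(iv) We use the standard reduction of planar quadratic maps (compare [15]). Let $F$ be exact, and put $q(v)=B(v,v)$ on $\mathbb C^2$. The binary cubic $\det(v,q(v))$ has a nonzero root. By Theorem 5, $q$ vanishes at that root. Taking the root as the second basis vector, we get $q(x,y)=x\,K(x,y)$ with $K$ linear.

By Theorem 5 again, every eigenvector of $K$ with nonzero eigenvalue lies on the line $x=0$. There are two cases.

- If $K\ne0$ is nilpotent, then $K=\ell(\cdot)w$ with $\ell(w)=0$. Hence $q$ is linearly conjugate to $(0,x^2)$ if $\ell$ is a multiple of $x$, and to $(0,xy)$ otherwise.
- If $K$ has an eigenvalue $\mu\ne0$, then $q=(ax^2,\,bx^2+\mu xy)$, where either $a=0$, or $a=\mu$ and $b\ne0$. Hence $q$ is conjugate to $(0,xy)$ or to $(x^2,\,x^2+xy)$.

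Part (ii) excludes $(0,xy)$ and $(x^2,\,x^2+xy)$. For $q=0$ and $q=(0,x^2)$, all products of three or more factors vanish, so $\hat F(v)=v+q(v)$.

In the real case, a real map $q=\ell^2w$ can be written with $\ell$ and $w$ real. The change of coordinates can therefore be taken real. □

The last result locates the cause of the divergence. Consider the third-order quadrature methods [2] with nodes $0$ and $\tau$:

$$x_{n+1}=x_n-\frac{f(x_n)}{(1-a)f'(x_n)+af'\big(x_n-\tau f(x_n)/f'(x_n)\big)},\qquad a=\frac1{2\tau}.\tag{17}$$

The value $\tau=\frac12$ gives (2), and $\tau=1$ gives the trapezoidal method of [16].

**Proposition 8.** *For $\tau=1$, and for all but countably many $\tau\in(\frac12,1)$, method (17) is exact on some analytic function with $f''(x^*)\ne0$.*

*Proof.* Put $\mu_n=1-n(1-a)-na(1-\tau)^{n-1}$. For $n\ge3$ this is a polynomial in $\tau$ that does not vanish at $\tau=1$. Choose $\tau\in(\frac12,1]$ such that $\mu_n\ne0$ for all $n\ge3$. Since $a<1$, the ratios $|\mu_n|/n$ are bounded above and away from zero.

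We seek $f=x+t\phi$, where $\phi=x^2+g$ and $g=\sum_{n\ge3}g_nx^n$, with the norm $\sum n|g_n|$. Exactness means

$$\phi-(1-a)x\phi'-ax\,\phi'\Big((1-\tau)x+\tau t\,\frac{x\phi'-\phi}{1+t\phi'}\Big)=0.$$

Let $W$ be the Banach algebra of power series with absolutely summable coefficients. For $(t,g)$ near $(0,0)$, the argument of the last $\phi'$ has norm less than $1$ in $W$. The left side is therefore an analytic function of $(t,g)$ with values in $x^3W$.

At $t=0$ it is the isomorphism $g\mapsto\sum\mu_ng_nx^n$. The implicit function theorem gives a solution for every small $t$, and $f''(0)=2t$. □

At $\tau=\frac12$ the weight of $f'(x_n)$ vanishes. The dominant part of the linearized equation then becomes $\delta-x^2\delta'$, which is the operator behind Euler's divergent series.

We have not classified the exact analytic systems in dimension $d\ge3$ beyond Corollary 7, nor the exact smooth functions with $f''(x^*)=0$.

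## 3. Numerical Examples

**Example 1.** The recursion of Lemma 1 gives

$$\hat F=x+x^2+4x^3+24x^4+\frac{1968}{11}x^5+\frac{220224}{143}x^6+\cdots.$$

By (5), the polynomial $P_{p-1}$ has the error constant $(1-p2^{1-p})A_p$. Table 1 lists these constants and the optimal bounds in (13).

**Table 1.** The polynomials $P_{p-1}$.

| Order $p$ | Leading coefficient $A_{p-1}$ | Least possible $\gamma/\lvert c_2\rvert$ | Error constant |
|---|---|---|---|
| 3 | 1 | 1 | 1 |
| 4 | 4 | 2 | 12 |
| 5 | 24 | 2.884 | 123 |
| 6 | 1968/11 | 3.657 | 13764/11 |

For $P_3=x+x^2+4x^3$ and $x_0=10^{-2}$, one step of (2) gives $x_1\approx1.201\times10^{-7}$, close to $12x_0^4$.

**Example 2.** Take the system $F(u,v)=(uv-1,\ uv+u-2v)$ of [8] at the zero $(1,1)$, with the maximum norm. Here

$$B(h,h)=h_1h_2\big(\tfrac23,\tfrac13\big).$$

The unit vector $(1,\frac12)$ is an eigenvector with $\lambda=\frac13$. Since $F_3=0$, formulas (5) and (6) show that the order is exactly three.

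By Theorem 5, no analytic perturbation vanishing to third order at $(1,1)$ makes this system exact. Any such perturbation that raises the order to $p$ has $\gamma\ge\Gamma_p/3$.

**Example 3.** On $\mathbb R^3$, let $B(v,v)=(0,x^2,xy)$ for $v=(x,y,z)$. The matrix $L$ of Corollary 7(ii) is nilpotent, and the series $\hat F$ terminates:

$$F(x,y,z)=(x,\ y+x^2,\ z+xy+2x^3).$$

The first two components of $m_F(v)$ are $x/2$ and $(y+x^2)/2$. Substitution gives $F'(m_F(v))v=F(v)$. Method (2) therefore solves this system in one step from every starting point.
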